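# Multicast Topology Inference behind Congested Access Links: Optimal Misclassification Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to constant factors in the error exponent, how well a binary multicast tree can be inferred from delays under heavy load. The number of receivers is fixed and time is slotted. Each access link consists of at most $m$ independent queues and is idle with probability at least $S$, where $S$ is small. Interior links are of the same form, with bounded second moments and utilizations bounded away from 0 and 1. The delay on the link leaving the source is unrestricted.

We show that the best worst-case misclassification probability decays in the number of probes at an exponential rate of order $S^{\kappa}$. For the rooted tree, $\kappa=4-1/m$. For the unrooted tree on the receivers, $\kappa=3$ if $m=1$, and $\kappa=52/15$ for every $m\ge3$. These rates are attained without source timestamps or knowledge of propagation delays and clock offsets.

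## 1 Introduction and Motivation

Copies of a multicast packet share the delay incurred on the common part of their paths. Duffield, Horowitz, Lo Presti and Towsley [7] turned this fact into a family of topology classifiers, based on link utilization, delay covariance and delay distributions. In their simulations the utilization classifier was the best of these. It deteriorated under heavy load, because few probes then cross a whole path without queueing. This leaves open how much of the deterioration is unavoidable.

In this paper we answer that question for networks with a fast interior and congested access links. Each queue may have any waiting time law that a stable slotted GI/GI/1 queue can produce. We ask for guarantees that hold whatever the delay on the first link. They therefore cover both a congested uplink at the source and passive observation of a stream whose emission times are unknown.

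Suppose that each access link comprises at most $m$ queues and is idle with probability at least $S$. On a fixed number of receivers, the worst-case number of probes required is as follows, up to a factor $O(\log(1/S))$.

| | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| rooted tree | $S^{-3}$ | $S^{-7/2}$ | $S^{-(4-1/m)}$ |
| unrooted tree | $S^{-3}$ | between $S^{-3}$ and $S^{-52/15}$ | $S^{-52/15}$ |

The upper bounds rest on the fact that the idle probability of a path between two receivers can be recovered from their delay difference. No probe need ever have minimal end-to-end delay. The exponent $52/15$ arises where three statistics are equally powerful: one resembles utilization, one resembles covariance, and one combines the two. We construct networks on which no other statistic does better.

Earlier work on misclassification includes the normal approximations for small loss and delay in [7] and the analysis of loss in [8]. Discretized delays were introduced in [11], and Ni and Tatikonda [12] treat topology inference through additive metrics. Closest to our measurement model, Bhamidi, Rajagopal and Roch [2] use variances of delay differences. They assume uniformly bounded delays and study growth in the number of receivers, whereas we fix that number and let the load grow. Unicast probe designs that avoid clock synchronization appear in [5].

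Several of our tools are borrowed. Identification of summands through transforms goes back to Kotlarski [10] and was developed for networks in [4]. We use minimum distance estimation [6], the four-point condition [14], and two-point lower bounds [16], which Steel and Székely [15] applied to short edges of evolutionary trees. That a singularity of a density can change a statistical rate is classical [9].

Section 2 sets out the model, the classifier and the main theorem. Section 3 proves the separation estimates behind the upper bounds, and Section 4 constructs the matching examples. Section 5 compares classifiers and Section 6 concludes.

## 2 Framework for Inference under Heavy Load

**Tree Model.** The source has one child, every other non-leaf node has two, and the leaves are the receivers $1,\dots,N$. The link leaving the source is the *root link*. Links ending at receivers are *access links*, and the rest are *core links*. The *unrooted topology* is obtained by deleting the source and suppressing its child. Distinct rooted topologies differ on some three receivers, and distinct unrooted topologies differ on some four [14].

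**Link Delays.** We identify a summable sequence with its generating function. We write $f[n]$ for a coefficient, $\|f\|_q$ for a norm of the coefficient sequence, and $f\succeq g$ for coefficientwise inequality. A *queue law* is a law of the form

$$
g(z)=\frac{1-h(1)}{1-h(z)},\qquad h(z)=\sum_{n\ge1}h_nz^n,\quad h_n\ge0,\quad h(1)<1. \tag{1}
$$

The stationary waiting time of every stable slotted GI/GI/1 FIFO queue has this form, with $h$ its ladder height distribution [1]. The *idle probability* of a law is its mass at zero. For a queue law this is the largest atom, since the coefficients of $1/(1-h)$ are renewal probabilities.

**Definition 1** *A model in the class $\mathcal M(N,m,\varepsilon,S)$ consists of a tree, integer offsets $c_1,\dots,c_N$, and independent link delays in $\mathbb Z_+$, such that:*

*(i) the law of each core or access link is a convolution of at most $m$ queue laws;*

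*(ii) each core link has idle probability in $[\varepsilon,1-\varepsilon]$ and second moment at most $1/\varepsilon$;*

*(iii) each access link has idle probability at least $S$.*

*The law of the root link is arbitrary.*

Constants, including those implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $N,m,\varepsilon$ unless otherwise stated.

**Measurements.** For each probe, receiver $i$ records $X_i$, the sum of $c_i$ and the delays on its path. Probes are independent and are not lost. The *difference law* of a model is the law of $(X_1,\dots,X_N)$ modulo addition of a common integer. It does not involve the root link.

Let $P^f(n)$ be the infimum, over all classifiers that see $n$ full measurements, of the supremum over $\mathcal M$ of the misclassification probability.

**Theorem 1** *For each $m\ge1$ there is $\varepsilon_0(m)>0$ with the following property. Fix $N\ge4$ and $0<\varepsilon\le\varepsilon_0(m)$. There are constants $c,C>0$ such that, for all sufficiently small $S$ and all $n\ge1$,*

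$$
\tfrac14\,e^{-CnS^\kappa}\ \le\ P^f(n)\ \le\ 8N^4(2n+1)^4\,e^{-cnS^\kappa} \tag{2}
$$

*in each of these cases:*

*(i) the rooted topology, with $\kappa=4-1/m$;*

*(ii) the unrooted topology and $m=1$, with $\kappa=3$;*

*(iii) the unrooted topology and $m\ge3$, with $\kappa=52/15$.*

*For the unrooted topology and $m=2$, the lower bound holds with $\kappa=3$ and the upper bound with $\kappa=52/15$. The upper bounds use only delay differences. The lower bounds hold even if the offsets are known to be zero.*

Thus, for any fixed error probability below $1/4$, order $S^{-\kappa}$ probes are necessary and order $S^{-\kappa}\log(1/S)$ are sufficient.

**The Classifier.** Let $\mathcal B$ consist of the events $\{X_i-X_j\in I,\ X_k-X_l\in J\}$, where $I,J$ are intervals of integers, possibly infinite. Put

$$
d(P,P')=\sup_{B\in\mathcal B}\left|\sqrt{P(B)}-\sqrt{P'(B)}\right|.
$$

Given the empirical difference law $P_n$, we choose a topology that minimizes the infimum of $d(P_n,P)$ over the models in $\mathcal M$ with that topology. We make no claim about the computational cost of this rule. Note that

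$$
|P(B)-P'(B)|\le d\,\big(2\sqrt{P(B)}+d\big),\qquad B\in\mathcal B,\quad d=d(P,P'). \tag{3}
$$

Theorem 1 follows from two statements about pairs of models, proved in Sections 3 and 4. Write $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$.

**Theorem 2** *Let $P,P'$ be difference laws of models in $\mathcal M$, for any $m\ge1$.*

*(i) If the rooted topologies differ, then $d(P,P')^2\gtrsim S^{4-1/m}$.*

*(ii) If the unrooted topologies differ, then also $d(P,P')^2\gtrsim S^{52/15}$.*

**Theorem 3** *Under the conditions of each case (i)–(iii) of Theorem 1, there are two models with zero offsets and different topologies of the relevant kind whose difference laws satisfy $H^2(P,P')\lesssim S^\kappa$.*

**Proof of Theorem 1:** We use the relative deviation inequalities of Vapnik and Chervonenkis [3, Theorem 5.1]. If a class of events picks out at most $K$ subsets of any $2n$ points, then each of

$$
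\sup_B\frac{P(B)-P_n(B)}{\sqrt{P(B)}},\qquad \sup_B\frac{P_n(B)-P(B)}{\sqrt{P_n(B)}}
$$

exceeds $\eta$ with probability at most $4Ke^{-n\eta^2/4}$. For $\mathcal B$ we can take $K=N^4(2n+1)^4$. Hence $d(P_n,P)\le\eta$ except with probability $8Ke^{-n\eta^2/4}$. Take $\eta$ to be one third of the separation given by Theorem 2. The triangle inequality shows that the classifier is then correct, which gives the upper bounds.

For the lower bounds take the models of Theorem 3. Any test based on $n$ difference vectors errs under one of them with probability at least $\frac14(1-H^2/2)^{2n}$ [16, Section 2.4]. Now give both root links a geometric law whose mean tends to infinity. A full measurement is equivalent to its difference vector together with $X_1$. The total variation distance between this geometric law and any fixed translate tends to zero. So the law of a full measurement approaches, in total variation, the product of the difference law and the root law. For each fixed $n$ the testing bound therefore persists in the limit. The lower bound for $m=2$ follows because $\mathcal M$ increases with $m$. ∎

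## 3 Instances of Topology Separation

In this section, integrals and convergence in measure refer to the uniform probability on the unit circle. Put $M=mN$, which bounds the number of queues between two receivers.

### 3.1 Utilization-Based Separation

Let $p_{ij}$ be the law of $X_i-X_j$, and let $\Pi_{ij}$ be the probability that all links between $i$ and $j$ are idle. By (1),

$$
p_{ij}(z)=\frac{\Pi_{ij}\,z^{c}}{k(z)},\qquad \|k\|_1\le2^M,\qquad \int\log|k|=0, \tag{4}
$$

where $c=c_i-c_j$ and $k$ is a product of factors $1-h(z^{\pm1})$. The last equality holds because $1-h$ has no zero in the closed unit disc and equals 1 at the origin.

In particular $\int\log|p_{ij}|=\log\Pi_{ij}$. Thus the utilization characteristic of [7], summed along the path, is a functional of the difference law. The next lemma supplies the stability we need.

**Lemma 1** *Consider a sequence of pairs $P,P'$ and fixed receivers $i\neq j$. If $d(P,P')\,\|p_{ij}\|_\infty^{1/2}/\Pi_{ij}\to0$, then $p'_{ij}/p_{ij}\to1$ in measure.*

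**Proof of Lemma 1:** Drop the subscripts. Since $\|p\|_\infty\ge\Pi$, we have $d=o(\|p\|_\infty^{1/2})$, and (3) gives $\|p-p'\|_\infty=o(\Pi)$. Put

$$
e=kk'(p-p')=\Pi z^ck'-\Pi'z^{c'}k .
$$

The first expression gives $\|e\|_\infty=o(\Pi)$. The second gives $\|e\|_1\le2^M(\Pi+\Pi')$. Hence $\|e\|_2^2=o(\Pi)(\Pi+\Pi')$.

Jensen's inequality and (4) give $\|k\|_2\ge1$, so $\Pi'\le\|e\|_2+2^M\Pi$. It follows that $\Pi'=O(\Pi)$ and $\|e\|_2=o(\Pi)$. Finally, $|1-p'/p|=|e|/(\Pi|k'|)$ on the circle. By (4), for $0<\eta<1$ the set $\{|k'|<\eta\}$ has measure at most $M\log2/\log(1/\eta)$. The conclusion follows. ∎

**Proof of Theorem 2(i):** Suppose instead that $d/S^{2-1/(2m)}\to0$ along a sequence, in which $S$ may vary. After relabeling, receivers $1,2$ are grouped apart from $3$ under $P$, and receivers $1,3$ are grouped apart from $2$ under $P'$.

Let $\pi_i\ge S$ be the idle probability of access link $i$. One of its queues has idle probability at most $\pi_i^{1/m}$. Convolution cannot increase the largest atom, so $\|p_{ij}\|_\infty\le\pi_i^{1/m}$. Also $\Pi_{ij}\gtrsim\pi_i\pi_j$. Lemma 1 therefore applies to every pair.

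Consider the tree induced on these three receivers. Let $g_i$ be the delay law on its leaf edge to $i$, and $w$ the law on its internal edge. Use primes for $P'$. On the circle,

$$
\begin{aligned}
|p_{12}|&=|g_1g_2|,& |p_{13}|&=|g_1wg_3|,& |p_{23}|&=|g_2wg_3|,\\
|p'_{12}|&=|g'_1w'g'_2|,& |p'_{13}|&=|g'_1g'_3|,& |p'_{23}|&=|w'g'_2g'_3|.
\end{aligned}
$$

Thus both $f=g'_1/g_1$ and $f=g'_3/(wg_3)$ satisfy $|f|\to1$ in measure.

We claim that $f\to1$ in measure. Each queue law has positive real part on the disc. So $f$ has an analytic logarithm, real at the origin, whose imaginary part is bounded by $M\pi$. Conjugation is bounded on $L^4$ by the theorem of M. Riesz [13], so $\log|f|-\log f(0)$ is bounded in $L^4$. Since $\log|f|\to0$ in measure, the constants $\log f(0)$ are bounded. Hence $\log|f|$ is bounded in $L^4$ and tends to zero in $L^2$. Its conjugate function $\operatorname{Im}\log f$ then also tends to zero in $L^2$, proving the claim.

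For integers $c$, which may vary along the sequence,

$$
\frac{p'_{13}}{p_{13}}=z^c\,\frac{g'_1}{g_1}\,\overline{\left(\frac{g'_3}{wg_3}\right)}\,\frac{\overline w}{w}.
$$

Therefore $z^c\overline w/w\to1$ in measure.

The laws $w$ have bounded second moments. Along a subsequence they converge in $\ell^1$ to a law $w_*$. We have $w_*(0)\le1-\varepsilon$, and $|w_*|\ge\varepsilon^N2^{-M}$ on the closed disc. The Riemann–Lebesgue lemma forces the integers $c$ to be bounded, so $w_*/\overline{w_*}=z^c$ on the circle for some fixed $c$. Since $w_*$ has no zeros in the disc, comparison of winding numbers gives $c=0$. Then $w_*$ is real on the circle and hence constant. This contradicts $w_*(0)<1=w_*(1)$. ∎

### 3.2 Covariance-Based Separation

Lemma 1 is weakest when a difference law has a large atom. Such an atom makes dependence easier to detect.

**Lemma 2** *Suppose that the unrooted topology of $P$ has the split $12|34$, and that $U=X_1-X_3$ and $V=X_2-X_4$ are independent under $P'$. Suppose that, under $P$, the variable $U$ has an atom of mass at least $a$, and so does the delay on access link $2$ or $4$. Then $d(P,P')\gtrsim S^{2/3}a^2$.*

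**Proof of Lemma 2:** All covariances are under $P$. Let $A=\{U\le y\}$ and $B=\{V\in J\}$ for an interval $J$. Apply (3) to $A\cap B$ and $B$, and use $|P(A)-P'(A)|\le2d$. Independence under $P'$ gives

$$
|\mathsf{Cov}(1_A,1_B)|\le6d\sqrt{P(B)}+2d^2. \tag{5}
$$

Write $U=W+U_0$ and $V=W+V_0$, where $W$ is the signed sum of the delays on the central path of the quartet. The variables $W,U_0,V_0$ are independent. By Definition 1(ii), $\mathsf{Var}\,W\lesssim1$ and no atom of $W$ exceeds $1-\varepsilon$. So some $x_0$ has $P(W\le x_0)\in[\varepsilon/2,1-\varepsilon/2]$.

Let the largest atom of $U_0$ be at $y_0$, with mass $a_0\ge a$. Fix $y=x_0+y_0$ and put

$$
\mu[x]=\mathsf{Cov}(1_A,1_{W\le x})=\sum_{x'}P(U_0=y-x')\,\mathsf{Cov}(1_{W\le x'},1_{W\le x}).
$$

The covariances on the right are nonnegative, and their sum over $x,x'$ is $\mathsf{Var}\,W$. Therefore

$$
\mu\succeq0,\qquad \mu[x_0]\gtrsim a_0,\qquad \|\mu\|_1\lesssim a_0. \tag{6}
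$$

Let $v$ be the law of $V_0$ and $\beta=\|v\|_\infty$. Then $\mathsf{Cov}(1_A,1_{V\le x})=(\mu v)[x]$. By (6) this is $\gtrsim a\beta$ for some $x$. Taking $J$ to be a half-line in (5) gives

$$
a\beta\lesssim d. \tag{7}
$$

We next use a short interval. Write $v=f\tilde f$, where $f$ is the access law with the large atom, reflected if necessary. The factor $\tilde f$ involves only one access link. As in (4), $k\tilde f=\pi z^c$ with $\|k\|_1\le2^M$ and $\pi\gtrsim S$.

By (6), the nonnegative sequence $\mu f$ has a term $\gtrsim a_0a$ and has sum $\lesssim a_0$. It must therefore fall to half that term within $j$ steps, for some $1\le j\lesssim1/a$. Thus $\|(1-z^j)\mu f\|_\infty\gtrsim a^2$. Since

$$
k(1-z^j)\mu v=\pi z^c(1-z^j)\mu f,
$$

we obtain $\|(1-z^j)\mu v\|_\infty\gtrsim Sa^2$.

So some interval $J$ of $j$ integers has $|\mathsf{Cov}(1_A,1_B)|\gtrsim Sa^2$. It also has $P(B)\le j\beta\lesssim\beta/a$. By (5) and (7),

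$$
Sa^2\lesssim d\sqrt{\beta/a}+d^2\lesssim d^{3/2}/a, \tag{8}
$$

which is the assertion. ∎

### 3.3 Combining Utilization and Covariance

**Proof of Theorem 2(ii):** Suppose that $d/S^{26/15}\to0$ along a sequence. After relabeling, $P$ has the split $12|34$ and $P'$ has the split $13|24$. Put $a=S^{8/15}$, and call a pair $ij$ *peaked* if $\|p_{ij}\|_\infty>a$. Passing to a subsequence, we may assume that the same pairs are peaked throughout. Since $\Pi_{ij}\gtrsim S^2$, Lemma 1 applies to every pair that is not peaked.

For a pairing $ij|kl$ put $\Gamma_{ij|kl}=|p'_{ij}p'_{kl}|/|p_{ij}p_{kl}|$. Let $w,w'$ be the laws of the signed delays on the two central paths. On the circle,

$$
\Gamma_{12|34}:\Gamma_{13|24}:\Gamma_{14|23}=|ww'|^2:1:|w'|^2 .
$$

Each of $|w|^2$, $|w'|^2$ and $|ww'|^2$ is at most 1 and has integral at most $1-\varepsilon$. Hence no two of the functions $\Gamma$ can both tend to 1 in measure. At least two pairings must therefore contain a peaked pair.

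One of these is $12|34$ or $13|24$. Write it as $ij|kl$, with $ij$ peaked. The peaked pair in the other pairing contains $k$ or $l$. Eventually $d\le\sqrt a/2$, so peaked pairs have an atom of mass at least $a/4$ in both models. The same is then true of their access links.

In one model $X_i-X_j$ and $X_k-X_l$ are independent. In the other, both paths traverse the central path. After relabeling, and exchanging the models if necessary, Lemma 2 gives $d\gtrsim S^{2/3}a^2=S^{26/15}$. This is a contradiction. ∎

## 4 Misclassification Analysis

In this section we prove Theorem 3. Each example is a model whose difference law $P$ is close to a law $Q$ that is symmetric in receivers 2 and 3. Exchanging these receivers gives a second model with a different topology, and $H(P,P')\le2H(P,Q)$.

### 4.1 A Fourier Bound

Let $\gamma_\tau(z)=1/(1+\tau(1-z))$. This is the geometric law with mean $\tau$ and ratio $r_\tau=\tau/(1+\tau)$. Given scales $\tau_1,\dots,\tau_N\ge1$, write $r_i=r_{\tau_i}$ and $\ell=\min_i\tau_i$, and define the tori

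$$
\mathbb T_j=\Big\{z\in\mathbb C^N:\ \prod_i z_i=1,\ \ |z_i|=r_i^{-1/2}\text{ for }i\ne j\Big\}.
$$

Give each its uniform probability. The arguments $t_i\in[-\pi,\pi]$ of the $z_i$ sum to zero modulo $2\pi$, and any $N-1$ of them are independent and uniform.

**Lemma 3** *Let $\Phi,\Psi,\nu$ be laws on $\mathbb Z_+^N$, with $\Phi,\Psi$ absolutely convergent on every $\mathbb T_j$. Suppose that, for some integer $n_0$ and a constant $c>0$,*

$$
\nu\Psi\succeq c\,\nu\prod_i z_i^{n_0}\gamma_{\tau_i}(z_i). \tag{9}
$$

*Then the difference laws $P,Q$ of $\nu\Phi,\nu\Psi$ satisfy*

$$
H^2(P,Q)\lesssim\frac{\prod_i\tau_i}{\ell}\,\max_j\int_{\mathbb T_j}|\Phi-\Psi|^2 . \tag{10}
$$

**Proof of Lemma 3:** Let $P_0,Q_0,q$ be the difference laws of $\Phi,\Psi,\prod_i\gamma_{\tau_i}(z_i)$. A common shift does not change a difference law, so (9) gives $Q\ge c\,\nu*q$. By Cauchy–Schwarz,

$$
H^2(P,Q)\le\sum\frac{(P-Q)^2}{Q}\le\frac1c\sum\frac{(\nu*(P_0-Q_0))^2}{\nu*q}\le\frac1c\sum\frac{(P_0-Q_0)^2}{q}.
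$$

Represent each difference vector by the $y$ with $\min_i y_i=0$. Then

$$
\frac1{q(y)}=\frac{1-\prod_i r_i}{\prod_i(1-r_i)}\prod_i r_i^{-y_i}\lesssim\frac{\prod_i\tau_i}{\ell}\prod_i r_i^{-y_i}.
$$

Split the sum according to an index $j$ with $y_j=0$, and enlarge each part to all $y\in\mathbb Z^N$ with $y_j=0$. Parseval's identity on $\mathbb T_j$ gives (10). ∎

We apply the lemma with $\ell$ large, so that $|z_i|=1+O(1/\ell)$ and $|z_i|\le r_i^{-1/2}$ on every torus. Put $\theta_i=|t_i|+1/\ell$. Then

$$
|t_i|\lesssim|1-z_i|\lesssim\theta_i,\qquad |\gamma_{\tau_i}(z_i)|\lesssim\frac1{1+\tau_i|t_i|},\qquad |(1-z_i)\gamma_{\tau_i}(z_i)|\le\frac3{\tau_i}. \tag{11}
$$

The first two estimates follow from $|1-\rho e^{\mathrm it}|^2=(1-\rho)^2+4\rho\sin^2(t/2)$. The third follows from $\tau(1-z)\gamma_\tau=1-\gamma_\tau$, since $|\gamma_\tau|\le2$ for $|z|\le r_\tau^{-1/2}$.

### 4.2 Perturbed Queues

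For $\lambda\ge2$ and $\tau\ge4\lambda$, define the slotted analogue of an M/M/1 waiting time:

$$
b_{\tau,\lambda}=\frac{\gamma_\tau}{\gamma_{2\lambda}}=\frac{2\lambda}{\tau}+\Big(1-\frac{2\lambda}{\tau}\Big)\gamma_\tau . \tag{12}
$$

We have $b_{\tau,\lambda}\succeq\gamma_\tau/2$ and $\gamma_\tau^j[n]=\binom{n+j-1}{j-1}(1-r_\tau)^jr_\tau^n$. Hence, for each fixed $j\ge1$ and every integer $n_0\in[\tau,2\tau]$,

$$
b_{\tau,\lambda}^{\,j}\succeq c\,z^{n_0}\gamma_\tau, \tag{13}
$$

where $c>0$ depends only on $j$.

Every core link in our examples has law $w=\gamma_\alpha$, with $0<\alpha\le1/10$ chosen below. Note that $|w|\asymp1$ on $|z|\le2$. The next lemma shows that one congested queue can absorb such a link, and can cancel a small perturbation to any fixed order at low frequencies.

**Lemma 4** *Let $b=b_{\tau,\lambda}$.*

*(i) The functions $b$, $bw$ and $b/(2-z^Lb)$, for any integer $L\ge1$, are queue laws with idle probability at least $\lambda/\tau$.*

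*(ii) For each integer $K\ge2$ there is $\delta_K>0$ with the following property. Let $f$ be analytic on $|1-z|\le1/\lambda$ and real for real $z$, with $f(1)=1$ and $|f-1|\le\delta\le\delta_K$. Then there is a rational function $R$ such that $b/R$ is a queue law with idle probability at least $\lambda/\tau$. On $|z|\le r_\tau^{-1/2}$ it satisfies $|R-1|\le1/2$ and, with constants depending on $K$,*

$$
|R-f|\lesssim(\lambda|1-z|)^K\quad\text{if }|1-z|\le1/(8\lambda), \tag{14}
$$

$$
|R-1|\lesssim\delta\min(1,\lambda|1-z|)^2\quad\text{if }f'(1)=0. \tag{15}
$$

**Proof of Lemma 4:** A function equal to 1 at $z=1$ is a queue law if its reciprocal is a summable power series whose nonconstant coefficients are nonpositive. Put $\beta=\tau/(2\lambda)\ge2$. Then

$$
1/b=\beta-(\beta-1)\gamma_{2\lambda},
$$

so $b$ is a queue law, and $b(0)\ge2\lambda/\tau$. For $n\ge1$, the $n$th coefficient of $1/(bw)$ is

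$$
-\alpha\beta1_{n=1}-(\beta-1)\Big(1-\frac{\alpha}{2\lambda}\Big)\gamma_{2\lambda}[n]<0 .
$$

The reciprocal of the third function is $2/b-z^L$. In both cases the idle probability is at least $b(0)/2$. This proves (i).

For (ii), use the variable $v=1-\gamma_\lambda(z)$, for which $1-z=v/(\lambda(1-v))$. The disc $|v|\le1/2$ maps into $|1-z|\le1/\lambda$. By Cauchy's estimate, $f=1+\sum_{j\ge1}f_jv^j$ with $|f_j|\le2^j\delta$. Moreover $f_1=0$ if $f'(1)=0$. Set

$$
R=1+\sum_{1\le j<K}f_jv^j .
$$

For $|z|\le r_\tau^{-1/2}$ we have $|v|\le\min(3,2\lambda|1-z|)$. This gives (14), (15) and, for small $\delta_K$, the bound $|R-1|\le1/2$.

Now $R-1$ is a polynomial in $\gamma_\lambda$ with real coefficients of size $O(\delta)$. The identity $\gamma_\lambda\gamma_{2\lambda}+\gamma_\lambda=2\gamma_{2\lambda}$ shows that $\gamma_\lambda^j$ and $\gamma_\lambda^j\gamma_{2\lambda}$ are both $\preceq2^j\gamma_{2\lambda}$ for $j\ge1$. Hence, uniformly in $n\ge1$,

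$$
(R/b)[n]=-(\beta-1)\gamma_{2\lambda}[n]\,(1+O(\delta)).
$$

This is negative when $\delta_K$ is small. Finally, $b(0)/R(0)\ge\lambda/\tau$. ∎

Fix $\alpha=\min(1/10,\delta_{2m}/2)$ and $\varepsilon_0(m)=\alpha/2$. Then $w$ satisfies Definition 1(ii).

**Realization by Queues.** All these laws, including $w$, are waiting times of actual queues. Each has $h_n\ge J^{-1}\sum_{j\ge n}h_j$ for all $n\ge1$, for some integer $J\ge2$ depending on the law. Put $\chi=J^{-1}\sum_{j=0}^{J-1}z^{-j}$. Then $\phi=h+\chi-h\chi$ is a probability law with negative mean, and $g\phi=g-g(0)+g(0)\chi$. Thus $g$ is stationary for the Lindley recursion $W\mapsto\max(0,W+\xi)$ with $\xi$ distributed as $\phi$.

### 4.3 Misclassification of the Root and the Cubic Bound

In this subsection $\tau=\lfloor S^{-1/m}\rfloor$, $b=b_{\tau,2}$, and every $\tau_i$ equals $\tau$. By (11) and (12),

$$
|b(z_i)|\lesssim(\tau\theta_i)^{-1},\qquad \int|b(z_i)|^{2m}\,dt_i\lesssim1/\tau. \tag{16}
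$$

**Proof of Theorem 3(i):** Let receiver 3 branch off at the child of the source. Let receiver 2 branch off at the next node, and arrange the others in any binary subtree below it. Exchanging 2 and 3 changes the rooted topology.

Apply Lemma 4(ii) to $f(z)=w(1/z)$, with $\lambda=2$, $K=2m$ and $\delta=2\alpha$. Give access link 3 the law $b^m/R$ and every other access link the law $b^m$. By Lemma 4 this model belongs to $\mathcal M$. Set

$$
\Psi=\prod_i b(z_i)^m,\qquad \Phi=\Psi\,\frac{w(\prod_{i\ne3}z_i)}{R(z_3)} .
$$

Let $\nu$ collect the remaining core links. These lie above neither 2 nor 3, so $\nu\Psi$ has the required symmetry. Condition (9) follows from (13) with $n_0=\tau$.

On each torus, $\Phi/\Psi=w(1/z_3)/R(z_3)$. This ratio is bounded, so (14) gives $|\Phi/\Psi-1|\lesssim\theta_3^{2m}$. The arguments sum to zero, so some $i\ne3$ has $\theta_i\ge\theta_3/N$. For that $i$,

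$$
|b(z_3)b(z_i)|^m\,|\Phi/\Psi-1|\lesssim\tau^{-2m}.
$$

Sum over the choices of $i$ and integrate the other $N-2$ factors using (16). Lemma 3 gives

$$
H^2(P,Q)\lesssim\tau^{N-1}\,\tau^{-4m}\,\tau^{-(N-2)}\asymp S^{4-1/m}.
$$

∎

**Proof of Theorem 3(ii):** Here $m=1$. Take a tree containing the rooted subtree $((1,2),3)$. Exchanging 2 and 3 turns the split $12|34$ into $13|24$. Give access link 3 the queue law $bw$ and every other access link the law $b$. Set

$$
\Phi=w(z_1z_2)\,w(z_3)\prod_i b(z_i),\qquad \Psi=w(z_1)w(z_2)w(z_3)\prod_i b(z_i).
$$

Let $\nu$ collect the other core links. Each lies above all of $1,2,3$ or none of them, so $\nu\Psi$ is symmetric. Condition (9) follows from (13) and $w(0)\ge1/2$. Direct calculation gives

$$
\frac{w(z_1z_2)}{w(z_1)w(z_2)}-1=\alpha(1+\alpha)(1-z_1)(1-z_2)\,w(z_1z_2). \tag{17}
$$

Thus $|b(z_1)b(z_2)|\,|\Phi/\Psi-1|\lesssim\tau^{-2}$, and Lemma 3 gives

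$$
H^2(P,Q)\lesssim\tau^{N-1}\,\tau^{-4}\,\tau^{-(N-2)}\asymp S^3 .
$$

∎

### 4.4 The Exponent 52/15

The last example has three features. Receivers $4,\dots,N$ have much longer delays than receivers $1,2,3$. Long jumps at receivers $1,2,3$ conceal the occasions on which the other access links are idle. Finally, the perturbations of Lemma 4 cancel the effect of the shared link, at low frequencies, on the differences among receivers $1,2,3$.

**Proof of Theorem 3(iii):** It suffices to use three queues per access link.

*Construction.* Let $u=\lfloor S^{-1/15}\rfloor$, and put

$$
s=u^{-15},\qquad \lambda=u^3,\qquad \ell=u^8,\qquad L=u^{18},
$$

$$
b=b_{\ell,\lambda},\qquad B=b_{L,u^{13}},\qquad \sigma=\frac1{2-z^Lb}.
$$

Near $z=1$ define $F(z)=z^{-\alpha}w(z)$. Then $F(1)=1$ and $F'(1)=0$. Apply Lemma 4(ii), with $K=6$ and $\delta=O(\lambda^{-2})$, to $1/F(z)$ and to $F(1/z)$. Call the resulting functions $R$ and $\widetilde R$.

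Use the tree from the proof of Theorem 3(ii), with these access laws:

- receivers 1 and 2 have $(b\sigma)\cdot b\cdot(b/R)$;
- receiver 3 has $(b\sigma)\cdot(bw)\cdot(b/\widetilde R)$;
- every other receiver has $B^3$.

By Lemma 4 each is a convolution of three queue laws, with idle probability at least $s\ge S$.

The function $\sigma$ is a probability law. Let $\nu$ collect its three copies and all core links except the one immediately above $\{1,2\}$. The remaining factors form $\Phi=(1+\Delta)\Psi$, where

$$
\Psi=\prod_{i\le3}b(z_i)^3w(z_i)\prod_{i\ge4}B(z_i)^3,\qquad
1+\Delta=\frac{w(z_1z_2)}{w(z_1)w(z_2)R(z_1)R(z_2)\widetilde R(z_3)} .
$$

Again $\nu\Psi$ is symmetric in receivers 2 and 3. Since $\sigma\succeq\frac12z^Lb\sigma$, inequality (13) gives

$$
\sigma b^3w\succeq c\,\sigma z^{L+\ell}\gamma_\ell,\qquad B^3\succeq c\,z^{L+\ell}\gamma_L .
$$

Thus (9) holds with $n_0=L+\ell$, with $\tau_i=\ell$ for $i\le3$, and with $\tau_i=L$ otherwise. The prefactor in (10) is $\ell^2L^{N-3}$.

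*One-dimensional estimates.* Fix one of the tori, and put $G(\theta)=s+(\ell\theta)^{-3}$. By (11) and (12), $|b(z_i)|^3\lesssim G(\theta_i)\le2$ for $i\le3$. With $\theta=|t|+1/\ell$,

$$
\int G^2\,dt\lesssim\ell^{-1},\qquad \int G^2\theta^2\,dt\lesssim\ell^{-3},\qquad \int G^2\min(\theta,1/\lambda)^4\,dt\lesssim\ell^{-5}. \tag{18}
$$

Here we used $s^2\le\ell^{-3}$ and $s^2\lambda^{-4}\le\ell^{-5}$.

For $i\ge4$ we have $|B(z_i)|^3\lesssim s+|\gamma_L(z_i)|^3$. So (11) gives

$$
\int|B(z_i)|^6dt_i\lesssim L^{-1},\qquad
\int_{|1-z_i|<1/\ell}|1-z_i|^2|B(z_i)|^6dt_i\lesssim s^2\ell^{-3}+L^{-3}=2L^{-3}. \tag{19}
$$

We split the torus into two regions.

*First region: $|1-z_i|\ge1/\ell$ for some $i\ge4$.* For that index, (11) gives $|B(z_i)|^3\lesssim s+(\ell/L)^3\lesssim s$. Everywhere on the torus, (15) and (17) give

$$
|\Delta|\lesssim\theta_1\theta_2+\sum_{k\le3}\min(\theta_k,1/\lambda)^2. \tag{20}
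$$

For each choice of $i$, integrate over all arguments except $t_i$. By (18), the three arguments $t_1,t_2,t_3$ contribute $O(\ell^{-7})$. By (19), each of the other $N-4$ contributes $O(1/L)$. The contribution of this region to (10) is therefore at most a constant times

$$
\ell^2L^{N-3}\cdot s^2\,\ell^{-7}L^{-(N-4)}=s^2L\ell^{-5}=u^{-52}.
$$

*Second region: $|1-z_i|<1/\ell$ for all $i\ge4$.* Put $\zeta=\sum_{i\ge4}|1-z_i|$. Since $\prod_i z_i=1$, we have $|z_1z_2-1/z_3|\lesssim\zeta$. Let $\theta$ be the middle value of $\theta_1,\theta_2,\theta_3$, and $\theta'$ the smallest. The arguments sum to zero, and $|t_i|\lesssim1/\ell$ for $i\ge4$. Hence the largest of the three values is $O(\theta)$. We claim that

$$
|\Delta|\lesssim\zeta\theta+\min(1,\lambda\theta)^6. \tag{21}
$$

If $\lambda\theta$ exceeds a sufficiently small constant, this holds because $\Delta$ is bounded. Otherwise (14) applies at $z_1,z_2,z_3$. Near 1 we also have

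$$
\frac{w(z_1z_2)}{w(z_1)w(z_2)}=\frac{F(z_1z_2)}{F(z_1)F(z_2)}.
$$

It follows that

$$
1+\Delta=\frac{F(z_1z_2)}{F(1/z_3)}\,\big(1+O((\lambda\theta)^6)\big).
$$

Both arguments of $F$ lie within $O(\theta)$ of 1, where $|F'|\lesssim\theta$, and they differ by $O(\zeta)$. This proves (21).

The function $G$ is decreasing, and $G(\theta)\min(1,\lambda\theta)^3\le2s$ because $(\lambda/\ell)^3=s$. Consequently

$$
|\Phi-\Psi|^2\lesssim G(\theta')^2\,\big(G(\theta)^4\theta^2\zeta^2+s^4\big)\prod_{i\ge4}|B(z_i)|^6 .
$$

For each ordering of $\theta_1,\theta_2,\theta_3$, integrate over all arguments except the one with the largest value. By (18) and (19), the contribution to (10) is at most a constant times

$$
\ell^2L^{N-3}\cdot\ell^{-1}L^{-(N-3)}\big(\ell^{-3}L^{-2}+s^4\big)=(\ell L)^{-2}+\ell s^4=2u^{-52}.
$$

Adding the two regions gives $H^2(P,Q)\lesssim u^{-52}\asymp S^{52/15}$. ∎

## 5 Classifier Comparison

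The utilization classifier of [7] starts by counting probes with minimal delay at both members of a receiver pair. Its delay distribution classifiers divide by the same count. Suppose that the root link has idle probability $\pi_0$ and the access links have idle probability $S$. The count is then nonzero with probability at most $n\pi_0S^2$, so these statistics are unavailable until $n$ is of order $1/(\pi_0S^2)$. Theorem 1 removes the dependence on $\pi_0$. Its lower bounds do not exclude faster inference when timestamps are available and the root link is often idle.

The covariance classifier depends on the variances of the access delays, which are unbounded in $\mathcal M$. Even a single geometric queue with idle probability $S$ has variance of order $S^{-2}$. The normal approximation of [7] then suggests at least $S^{-4}$ probes to resolve a core link, compared with the optimal order $S^{-3}$.

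Section 3 also explains the exponent $52/15$. In the notation of Lemma 2, the utilization statistic of Lemma 1 costs $aS^{-4}$ probes. The half-line covariance (7) costs $(a\beta)^{-2}$, and the short-interval covariance (8) costs $\beta S^{-2}a^{-5}$. All three equal $S^{-52/15}$ at $a=S^{8/15}$ and $\beta=S^{6/5}$. These are the values $1/\ell$ and $1/L$ of Section 4.4.

## 6 Conclusions

We have studied delay-based inference of binary trees with a fixed number of receivers, a fast core, congested access queues and an unrestricted root link. The optimal misclassification rate has order $S^{4-1/m}$ for the rooted tree. For the unrooted tree it has order $S^3$ when $m=1$ and $S^{52/15}$ when $m\ge3$. In particular, for every $m\ge2$, locating the source is polynomially harder in the worst case than finding the rest of the topology.

We have not determined the unrooted exponent for $m=2$. Other open questions are the dependence on the number of receivers, the rates for non-binary trees, and whether a computationally efficient classifier attains the rates found here.
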